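# The Poisson Wiretap Channel with Rate-Limited Public Feedback: A Logarithmic Law for Strong Eavesdroppers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A direct-detection optical link has no secrecy capacity when the receiver's channel is a degraded version of the eavesdropper's. We ask how much secrecy is restored by $R$ nats per second of public feedback. The model is the peak-limited continuous-time Poisson channel. A passive eavesdropper has $Q>1$ times the receiver's gain $A_y$ and at most $Q$ times its dark current, and the two outputs are independent given the input. Let $c(Q)$ be the positive root of $e^c-1=Qc$, and put $n=R/c(Q)$. Without dark current, the secrecy capacity is $(1+o(1))\,n\ln(A_y/n)$ as $n\to0$, uniformly for $Q$ bounded away from one. For fixed $R$ and large $Q$ this is asymptotically $R\ln\ln Q/\ln Q$. With dark current at the receiver, the order in that regime is $R/\ln Q$. The converse covers all interactive protocols, even with a free public link in the forward direction. On the white Gaussian channel the same method gives the upper bound $R/(Q-1)$, whatever the power and bandwidth. For one-way key agreement with arbitrary waveforms, we find the exact large-$Q$ asymptotics for every dark current and every feedback rate bounded away from zero.

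## I. Introduction

Wiretap coding [1], [2] turns a physical advantage of the legitimate receiver into secrecy. Laourine and Wagner [3] argued that this advantage is easier to guarantee at optical frequencies than at radio frequencies, and they found the secrecy capacity of the degraded Poisson wiretap channel. Shende and Wagner [4] treated the more capable case. The guarantee is fragile, however. An eavesdropper with the same kind of detector and a slightly larger telescope reduces the secrecy capacity to zero, just as on a radio link.

Maurer [5] and Ahlswede and Csiszár [6] showed that public discussion can overcome a stronger eavesdropper. Hayashi and Vázquez-Castro [7] applied this idea to the Poisson channel and obtained positive rates whatever the eavesdropper's gain. Kochman, Wang and Wornell [8] studied photon-efficient optical key distribution. Bounds that do not charge for the discussion cannot measure the eavesdropper's strength in the continuous-time model, because unlimited discussion gives a key at the full capacity of the main channel (see Lemma 2). The question is how much feedback is needed.

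Rate-limited discussion has mostly been studied for i.i.d. sources. The one-way case was solved by Csiszár and Narayan [9], and for Gaussian sources by Watanabe and Oohama [10]. Liu, Cuff and Verdú [11] treated interaction when the eavesdropper has no observation of her own. Ardestanizadeh et al. [12] studied wiretap channels whose rate-limited feedback is secret. The dependence of key rates on the eavesdropper's advantage was studied by Jost, Maurer and Ribeiro [13], for a satellite source with unlimited discussion. In our problem the transmitter may use arbitrary coded waveforms and adapt them to the feedback, so a converse for i.i.d. sources does not suffice.

We show that an eavesdropper with $Q$ times the receiver's gain can be defeated with feedback of order $\ln Q$, and with no less. Without dark current we obtain the exact asymptotic capacity (Theorem 1). With dark current we obtain its order (Theorem 2), and the exact constant for one-way key agreement (Theorem 3).

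The converse rests on one inequality between divergences. As in [3], the Gaussian channel gives the simplest illustration. Let $W_y$ and $W_z$ be the channels to the receiver and the eavesdropper over $[0,T]$. Let $P$ and $P'$ be laws of a variable $\theta$ that determines the input waveform, and let $\nu$ be any kernel from $\theta$ to the receiver's output space. Write $PW$ for an output law and $D(\nu\|W\,|\,P')$ for a conditional divergence. Suppose that, for all such choices,

$$
D(P'\nu\,\|\,PW')\le D(P'W_z\,\|\,PW_z)+\Big(1+\frac1s\Big)D(\nu\|W_y\,|\,P')+\gamma T, \tag{1}
$$

where $s>0$ and $W'$ is $W_y$ or a perturbation of it. Lemma 4 shows that no interactive protocol then has a secrecy rate above $\gamma+R/s$.

Consider $dY=X\,dt+dB$ and $dZ=X\,dt+Q^{-1/2}dB'$, with independent Brownian motions, finite-energy inputs and $Q>1$. On a dyadic partition the normalized increments have the form $x(\theta)+N$ and $x(\theta)+Q^{-1/2}N'$, with $N,N'$ standard Gaussian vectors. Put $p=1-1/Q$. For bounded $g$ let $\tilde g(z)=\ln\mathbb E\,e^{g(z+\sqrt pN)}$. Then

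$$
\mathbb E\,\tilde g\big(x(\theta)+Q^{-1/2}N'\big)\overset{(a)}{\ge}\frac1p\ln\mathbb E\,e^{pg(x(\theta)+N)}\overset{(b)}{\ge}\int g\,d\nu(\cdot|\theta)-\frac1pD\big(\nu(\cdot|\theta)\,\|\,W_y(\cdot|\theta)\big).
$$

Here (a) is Borell's reverse hypercontractive inequality [14], which states that $\|T_\varrho f\|_0\ge\|f\|_{1-\varrho^2}$ for the Ornstein–Uhlenbeck operator with correlation $\varrho$. Step (b) is the Donsker–Varadhan formula. Since $\int e^{\tilde g}\,dPW_z=\int e^g\,dPW_y$, the same formula gives

$$
D(P'W_z\|PW_z)\ge\int g\,dP'\nu-\ln\int e^g\,dPW_y-\frac1pD(\nu\|W_y\,|\,P').
$$

Taking the supremum over $g$ and refining the partition proves (1) with $W'=W_y$, $\gamma=0$ and $s=Q-1$. Hence, for any power and bandwidth,

$$
\text{Gaussian secrecy capacity}\le\frac{R}{Q-1}. \tag{2}
$$

Liu and Özgür [15] used reverse hypercontractivity in a closely related way, to bound the value of a single relay message.

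A fixed secrecy rate therefore needs feedback of order at least $Q$ on the Gaussian channel. On the Poisson channel a positive rate can be maintained with order $\ln Q$. This gives a precise sense in which photon counting is better suited to secrecy than radio reception.

Section II states the problem and the results. Section III proves achievability and Section IV proves the converse. Section V treats one-way key agreement, and Section VI discusses what remains open.

## II. Problem and Result Statement

Alice sends a waveform $X_0^T$ with values in $[0,1]$. Bob and Eve observe Poisson processes $Y_0^T$ and $Z_0^T$ with rates $\mu_y(X_t)$ and $\mu_z(X_t)$, where

$$
\mu_y(x)=A_yx+\lambda_y,\qquad \mu_z(x)=A_zx+\lambda_z .
$$

For a given waveform the two processes are independent, as they are when a laser beam is split between two detectors. We assume throughout that

$$
Q\triangleq A_z/A_y>1,\qquad \lambda_z\le Q\lambda_y . \tag{3}
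$$

These are the degradedness conditions of [3] with the two receivers exchanged, so the secrecy capacity without feedback is zero. In all limits $A_y$ and $\lambda_y$ are fixed. Logarithms are natural.

Alice holds a variable $\Theta$, which consists of a message $U$ uniform on $\{1,\dots,M\}$ and her private randomness. A protocol has finitely many rounds, ending at fixed times $0=t_0\le t_1\le\dots\le T$. Round $j$ has two steps.

1. Alice sends the waveform on $(t_{j-1},t_j]$ and a public message $G_j$. Both are functions of $\Theta$ and the earlier feedback.
2. Bob sends a public message $F_j$. It is a function of $Y_0^{t_j}$, of $G_1,\dots,G_j$, and of his private randomness.

All public messages have finite alphabets. The sizes of the feedback alphabets have product at most $e^{RT}$, where $R>0$. At the end Bob outputs $\hat U$, and $P_e=\Pr(\hat U\ne U)$. Eve is passive and hears $F=(F_j)$ and $G=(G_j)$.

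**Definition.** A secrecy rate $R_s$ is *achievable* if, for every $\epsilon>0$ and all large $T$, some protocol satisfies

$$
\ln M\ge(R_s-\epsilon)T,\qquad P_e\le\epsilon,\qquad I(U;Z_0^T,F,G)\le\epsilon T .
$$

The supremum of achievable rates is $C_s^+(R)$ when $G$ is unrestricted, and $C_s(R)$ when $G$ is absent.

Clearly $C_s\le C_s^+$. We prove lower bounds on $C_s$ and upper bounds on $C_s^+$. In our constructions even the unnormalized leakage tends to zero.

Let $c(Q)$ be the positive root of $e^c-1=Qc$, with $c(1)=0$. It is the inverse of the convex increasing function $(e^c-1)/c$, so it is concave and increasing. Also $c(Q)\sim\ln Q$ as $Q\to\infty$.

**Theorem 1.** *Let $\lambda_y=\lambda_z=0$ and $n=R/c(Q)$.*

*(a) For every $Q>1$ and every $R$ with $n\le A_ye^{-2}$,*
$$
C_s^+(R)\le n\Big(\ln\frac{A_y}{n}+3\Big).
$$

*(b) Fix $Q_0>1$. As $n\to0$, uniformly in $Q\ge Q_0$, both $C_s(R)$ and $C_s^+(R)$ equal*
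$$
(1+o(1))\;n\ln\frac{A_y}{n}.
$$

**Two limiting cases.** Part (b) gives

$$
C_s(R)\sim\frac{R\ln\ln Q}{\ln Q}\quad(R\text{ fixed},\ Q\to\infty),\qquad
C_s(R)\sim\frac{R\ln(1/R)}{c(Q)}\quad(Q\text{ fixed},\ R\to0).
$$

Informally, Bob pays $c(Q)$ nats of feedback for each photon's worth of advantage over Eve, so he can use $n$ photons per second. Alice can supply that many with duty cycle $n/A_y$. Each of them then carries $\ln(A_y/n)$ nats.

To treat dark current, put $\phi_y(x)=\mu_y(x)\ln\mu_y(x)$ and

$$
I_y(\alpha)=\alpha\phi_y(1)+(1-\alpha)\phi_y(0)-\phi_y(\alpha),\qquad C_y=\max_{0\le\alpha\le1}I_y(\alpha).
$$

Then $C_y$ is the capacity of Bob's channel, and $I(X_0^T;Y_0^T)\le C_yT$ for every input chosen without feedback [16], [17].

**Theorem 2.** *Let $\lambda_y>0$ and $\eta=\max_\alpha I_y(\alpha)/\mu_y(\alpha)$. If $Q\to\infty$ under (3) and $R=o(\ln Q)$, then*

$$
(\eta-o(1))\frac{R}{\ln Q}\le C_s(R)\le C_s^+(R)\le\Big(\ln\Big(1+\frac{A_y}{\lambda_y}\Big)+o(1)\Big)\frac{R}{\ln Q}.
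$$

**Corollary 1.** *Let $\lambda_y\ge0$, and let $Q\to\infty$ under (3) with $R=R(Q)$. Then $C_s(R)$ stays bounded away from zero if and only if $R/\ln Q$ does. The same holds for $C_s^+(R)$.*

The proofs use the Poisson divergence rate and its Rényi counterpart of order $1+s$,

$$
\ell(a,b)=a\ln\frac ab-a+b,\qquad \ell_s(a,b)=\frac as\Big[\Big(\frac ab\Big)^s-1\Big]-a+b .
$$

Both are homogeneous of degree one and equal $b$ at $a=0$. If $d$ denotes binary divergence, then $d(a\|b)\ge\ell(a,b)\ge(\sqrt a-\sqrt b)^2$. Adding the same nonnegative constant to both arguments does not increase $\ell$. By (3), $Q\mu_y-\mu_z$ is such a constant, so

$$
\ell(\mu_z(p),\mu_z(q))\ge Q\,\ell(\mu_y(p),\mu_y(q)),\qquad p,q\in[0,1]. \tag{4}
$$

## III. Achievability

Our protocols repeat a short experiment, which we call a *trial*. Alice draws $J$ from a finite set and sends a waveform of duration $L$ determined by $J$. Bob computes a finite-valued variable $V$ from his output, and Eve observes $Z$. The first lemma is the usual combination of reconciliation and privacy amplification [5], [6], [18].

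**Lemma 1.** *Suppose that $H(V|J)\le\rho$ and $H(V|Z)-H(V|J)\ge\kappa>0$. Then one feedback message yields a secret key at any rate below $\kappa/\max\{\rho/R,L\}$. Moreover,*

$$
C_s(R)\ge\frac{\kappa}{\max\{\rho/R,\ L+\kappa/C_y\}}. \tag{5}
$$

*Proof.* Run $N$ independent trials. By Slepian–Wolf coding, a message $F$ of $N(H(V|J)+\epsilon)$ nats lets Alice recover $V^N$ with exponentially small error probability.

The variable $-\ln\Pr(V^N|Z^N)$ is a sum of i.i.d. nonnegative terms. It therefore exceeds $N(H(V|Z)-\epsilon)$ except with exponentially small probability. By the leftover hash lemma, there is a function $K$ of $V^N$, with $M=\lfloor e^{N(\kappa-3\epsilon)}\rfloor$ values, that is exponentially close in total variation to being uniform and independent of $(Z^N,F)$. The same is true of Alice's copy $\hat K$, so $\ln M-H(\hat K|Z^N,F)\to0$.

Alice now sends $U+\hat K \bmod M$ with an ordinary channel code of duration $N\kappa/C_y$. Eve's new observation depends only on this ciphertext, so the total leakage tends to zero. For either claim, pad the protocol with silence until the feedback constraint holds, and let $\epsilon\to0$. ∎

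The first trial uses a pulse so short that Eve usually misses it.

**Lemma 2.** *For $\alpha\in(0,1)$ and small $\Delta$, there is a trial with $L=\Delta$ and*

$$
\rho=\Delta\mu_y(\alpha)\ln\frac{e}{\Delta\mu_y(\alpha)},\qquad
\kappa=\Delta e^{-A_z\Delta}\Big(I_y(\alpha)-O\big(\Delta\ln\tfrac1\Delta\big)\Big).
$$

*The implied constant depends only on $A_y$ and $\lambda_y$.*

*Proof.* Alice sends the constant $J\sim\mathrm{Bernoulli}(\alpha)$, and $V$ indicates whether Bob counts a photon. Since $\Pr(V=1)\le\Delta\mu_y(\alpha)$, we have $H(V)\le\rho$.

Let $w_J=\Pr(V=1|J)=\Delta\mu_y(J)+O(\Delta^2)$. The modulus of continuity of $t\ln t$ gives

$$
I(J;V)\ge\mathbb E\,\ell(w_J,\mathbb Ew_J)\ge\Delta\big(I_y(\alpha)-O(\Delta\ln\tfrac1\Delta)\big).
$$

Eve's signal photons can be generated by a Poisson process of rate $A_z$, independent of $(J,V)$, which she sees only when $J=1$. With probability $e^{-A_z\Delta}$ this process is empty and she learns nothing. Hence $I(V;Z)\le(1-e^{-A_z\Delta})I(V;J)$. ∎

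With unlimited feedback, letting $\Delta\to0$ gives the key rate $C_y$ for every $Q$. With limited feedback we take $\Delta=1/(A_z\ln Q)$. For fixed $\alpha$ and $Q\to\infty$,

$$
\rho/\Delta\sim\mu_y(\alpha)\ln Q,\qquad\kappa/\Delta\to I_y(\alpha). \tag{6}
$$

If $R=o(\ln Q)$, the maximum in (5) is eventually $\rho/R$, which proves the lower bound in Theorem 2. If $R/\ln Q$ is bounded away from zero, then so is (5), which proves the "if" part of Corollary 1.

For bounded $Q$, Bob must wait for unusual bursts of photons. The second trial uses Reed–Solomon coded pulse-position modulation [19] as a threshold scheme in the manner of Shamir [20].

**Lemma 3.** *Let $\lambda_y=\lambda_z=0$. Let $B\ge2$ be a power of two, let $1\le k\le B$, and let $0<\xi<k/Q$. Put*

$$
a=\Pr\{\mathrm{Binomial}(B,1-e^{-\xi/B})\ge k\},\qquad\rho=a\ln(e/a).
$$

*If $B\le A_y\rho/(2\xi R)$, then*

$$
C_s(R)\ge R\,\frac{k-Q\xi}{\ln(e/a)}\,\ln B .
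$$

*Proof.* Divide a trial of duration $L=\xi B/A_y$ into $B$ frames of $B$ slots each. Index frames and slots by $\mathrm{GF}(B)$. Let $J$ be a uniformly random polynomial of degree less than $k$. In frame $x$, Alice sends 1 in slot $J(x)$ and 0 elsewhere.

Bob and Eve receive $\xi$ and $Q\xi$ photons on average. If Bob has photons in at least $k$ frames, he interpolates and sets $V=J$. Otherwise $V$ is an erasure. Success has probability $a$ and is independent of $(J,Z)$. Each frame in which Eve has a photon tells her at most $\ln B$ nats. Therefore

$$
H(V|J)\le\rho,\qquad H(V|Z)-H(V|J)=aH(J|Z)\ge a(k-Q\xi)\ln B\triangleq\kappa .
$$

Markov's inequality gives $ak\le\xi$, and here $C_y=A_y/e$. So $\kappa/C_y\le e\xi\ln B/A_y\le L$. The hypothesis says that $2L\le\rho/R$, so (5) gives $C_s(R)\ge R\kappa/\rho$. ∎

*Proof of the lower bound in Theorem 1(b).* By passing to subsequences, it suffices to treat $n\to0$ with $Q\to Q_\infty\in[Q_0,\infty]$.

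Suppose that $Q_\infty=\infty$. Take $k=1$ and $\xi=1/(Q\ln Q)$. Then $a=1-e^{-\xi}\sim\xi$ and $\ln(e/a)\sim c(Q)$. A power of two $B\in[A_y/(8n),A_y/(4n)]$ is eventually admissible, and Lemma 3 gives $(1-o(1))\,n\ln(A_y/n)$.

Suppose that $Q_\infty<\infty$, and write $c=c(Q_\infty)$. Fix $k$ and put $\xi=ke^{-c}$. Since $e^c>Q_\infty$, the quantity $k-Q_\infty\xi$ is a positive multiple of $k$. As $B\to\infty$, the probability $a$ tends to a limit $a_k\ge e^{-\xi}\xi^k/k!$. Stirling's formula and the identity $k-\xi=cQ_\infty\xi$ give

$$
\ln(e/a_k)\le ck-k+\xi+O(\ln k)=c\,(k-Q_\infty\xi)+O(\ln k).
$$

There is an admissible $B$ within a constant factor of $A_y/n$, where the constant depends on $k$ and $Q_\infty$. Hence

$$
\liminf\frac{C_s(R)}{n\ln(A_y/n)}\ge\frac{c\,(k-Q_\infty\xi)}{\ln(e/a_k)}\ge1-O\Big(\frac{\ln k}{k}\Big).
$$

Now let $k\to\infty$. ∎

## IV. The Converse for the Secrecy Capacity

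Let $W_\delta$ be Bob's channel with its dark current raised by $\delta\ge0$. We first show that (1) controls every protocol, and then prove (1) for $W'=W_\delta$.

The first step uses the familiar fact that the probability of a transcript factors into a term for each party. Its proof applies without change to the Gaussian channel with $W'=W_y$.

**Lemma 4.** *If (1) holds with $W'=W_\delta$ for all $T$, then $C_s^+(R)\le\gamma+R/s$.*

*Proof.* Append Bob's decision to the transcript, and write $\tau=(f,g,\hat u)$ for a value of $(F,G,\hat U)$. Once $f$ is fixed, the waveform is a function of $\theta$. Let $W_y(\cdot|\theta)$ and $W_z(\cdot|\theta)$ be the output laws for that waveform.

Let $\pi$ be the law of $\Theta$. Let $a_{f,g}(\theta)$ indicate that Alice answers $f$ with $g$. Let $\chi_\tau(\omega)\in[0,1]$ be the probability, over Bob's private randomness, that he produces $(f,\hat u)$ from the output $\omega$ and the messages $g$. Multiplying the conditional laws of the successive rounds shows that the joint law of $(\Theta,Y,Z,F,G,\hat U)$ is

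$$
\pi(d\theta)\,a_{f,g}(\theta)\,W_y(d\omega|\theta)\,W_z(d\omega'|\theta)\,\chi_\tau(\omega). \tag{7}
$$

Fix $\tau$ of positive probability. Let $P$ be $\pi$ conditioned on $a_{f,g}=1$, and note that $P$ does not depend on $\hat u$. Put

$$
\beta(\theta)=\int\chi_\tau\,dW_y(\cdot|\theta),\qquad\bar\beta=\int\beta\,dP .
$$

By (7), given $\tau$, the variable $\Theta$ has law $P'=(\beta/\bar\beta)P$. Given also $\Theta=\theta$, Bob's output has law $\nu(\cdot|\theta)=(\chi_\tau/\beta(\theta))W_y(\cdot|\theta)$ and Eve's has law $W_z(\cdot|\theta)$. It follows that $P'\nu=(\chi_\tau/\bar\beta)PW_y$. Averaging over $\tau$, define

$$
\begin{aligned}
D_1&=\mathbb E\,D(P'\nu\|PW_y)=\mathbb E\ln\frac{\chi_\tau(Y)}{\bar\beta},\\
D_2&=\mathbb E\,D(\nu\|W_y\,|\,P')=\mathbb E\ln\frac{\chi_\tau(Y)}{\beta(\Theta)},\\
D_3&=\mathbb E\,D(P'W_z\|PW_z).
\end{aligned}
$$

These are finite because $\tau$ has finitely many values and $\chi_\tau\le1$. Moreover $D_1-D_2=\mathbb E\,D(P'\|P)$. Put $\varepsilon_T=\ln2+P_e\ln M$.

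First, by the chain rule, $D_1-D_2-D_3$ is the mean divergence between two posteriors of $\Theta$. One is the true posterior given $(Z,F,G,\hat U)$. The other is computed from the prior $P$, and depends only on $(Z,F,G)$. With Fano's inequality this gives

$$
D_1-D_2-D_3\ge I(\Theta;\hat U|Z,F,G)\ge H(U|Z,F,G)-\varepsilon_T. \tag{8}
$$

Second, $\beta(\Theta)$ is the conditional probability of the realized $\tau$ given $\Theta$, and $G$ is a function of $(\Theta,F)$. Since $\chi_\tau\le1$,

$$
D_2\le H(F,\hat U|\Theta)\le H(F)+H(\hat U|U)\le RT+\varepsilon_T. \tag{9}
$$

Third, run the same protocol with $W'$ in place of $W_y$. Formula (7) still holds with that substitution. The likelihood ratio between the two laws of $(Y,\tau)$ is therefore $dPW_y/dPW'$. Its logarithm has nonnegative mean, so

$$
D_1\le\mathbb E\,D(P'\nu\|PW'). \tag{10}
$$

Apply (1) for each $\tau$ and average. With (10) this gives $D_1-D_2-D_3\le D_2/s+\gamma T$. By (8) and (9),

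$$
\ln M\le I(U;Z,F,G)+(\gamma+R/s)T+(1+1/s)\,\varepsilon_T .
$$

Divide by $T$, let $T\to\infty$, and then let $\epsilon\to0$. ∎

For the rest of this section fix $\delta\in[0,A_y)$ with $\lambda_y+\delta>0$, and put

$$
r=\frac{A_y+\lambda_y}{\lambda_y+\delta},\qquad Q_r=1+(Q-1)\Big(1-\frac{r-1}{r\ln r}\Big),\qquad s=\frac{c(Q_r)}{\ln r}. \tag{11}
$$

Since $r>1$, we have $Q_r>1$ and $s>0$.

**Lemma 5.** *For all $p,q\in[0,1]$,*

$$
\ell_s(\mu_y(p),\mu_y(q)+\delta)\le\ell(\mu_z(p),\mu_z(q))+\delta .
$$

*Proof.* Let $f(t)=Q\ell(t,1)-\ell_s(t,1)$. Then $f(1)=f'(1)=0$. By (11),

$$
\ell_s(r,1)=Q_r\,r\ln r-(r-1)=Q\,\ell(r,1),
$$

so $f(r)=0$. The function $tf''(t)=Q-(1+s)t^s$ is strictly decreasing. It is positive at $t=1$, since otherwise $f(r)<0$. Thus $f$ is convex up to a point beyond 1 and concave afterwards, and so $f\ge0$ on $[0,r]$. By homogeneity, $\ell_s(a,b)\le Q\ell(a,b)$ whenever $a\le rb$.

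Now let $a=\mu_y(p)$ and $b=\mu_y(q)$, and let $b'$ be the point of $[b,b+\delta]$ nearest to $a$. Either $a\le b'$ or $b'=b+\delta$, and in both cases $a\le rb'$. Also $\partial\ell_s/\partial b\le1$, and $\ell(a,\cdot)$ decreases on $(0,a]$. Hence

$$
\ell_s(a,b+\delta)\le\ell_s(a,b')+\delta\le Q\ell(a,b')+\delta\le Q\ell(a,b)+\delta .
$$

Inequality (4) completes the proof. ∎

The next lemma lifts this scalar inequality to waveforms. Bob's outputs are exchanged for Eve's one slot at a time, as in the converse of Csiszár and Körner [2].

**Lemma 6.** *Inequality (1) holds with $W'=W_\delta$, $\gamma=\delta$ and $s$ as in (11).*

*Proof.* We may assume that the right side is finite. Consider two laws of $(\theta,Y,Z)$.

- Under $\mathbf P'$, we have $\theta\sim P'$, $Y\sim\nu(\cdot|\theta)$ and $Z\sim W_z(\cdot|\theta)$.
- Under $\mathbf P$, we have $\theta\sim P$, $Y\sim W_\delta(\cdot|\theta)$ and $Z\sim W_z(\cdot|\theta)$.

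Under both laws $Y$ and $Z$ are independent given $\theta$.

Divide $(0,T]$ into $m$ slots of length $\Delta$, with $m$ a power of two. Let $\bar X_i$ be the average input in slot $i$. Let $Y_i$ and $Z_i$ indicate whether the slot contains a photon, and put $S_i=(Z^{i-1},Y_{i+1}^m)$.

Let $H_i$ be the divergence between the laws of $(Z^i,Y_{i+1}^m)$ under $\mathbf P'$ and $\mathbf P$. Every $H_i$ is finite, because $H_m<\infty$ and $\lambda_y+\delta>0$. By the chain rule,

$$
H_{i-1}-H_i=\mathbf E'\big[d(v_i\|b_i)-d(\zeta_i'\|\zeta_i)\big]. \tag{12}
$$

Here $v_i$ and $\zeta_i'$ are the probabilities of $Y_i=1$ and of $Z_i=1$ given $S_i$ under $\mathbf P'$. The quantities $b_i$ and $\zeta_i$ are the corresponding probabilities under $\mathbf P$.

Put $w_i=1-e^{-\Delta\mu_y(\bar X_i)}$ and $a_i=\mathbf E'[w_i|S_i]$. Convexity, conditional independence, the chain rule and data processing give

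$$
\sum_i\mathbf E'd(v_i\|a_i)\le\sum_i\mathbf E'd\big(\mathbf P'(Y_i=1|\theta,Y_{i+1}^m)\,\big\|\,w_i\big)\le D(\nu\|W_y\,|\,P'). \tag{13}
$$

Let $p=\mathbf E'[\bar X_i|S_i]$ and $q=\mathbf E[\bar X_i|S_i]$. Then $a_i=\Delta\mu_y(p)+O(\Delta^2)$ and $b_i=\Delta(\mu_y(q)+\delta)+O(\Delta^2)$. By Jensen's inequality,

$$
\begin{aligned}
d(v_i\|b_i)-\Big(1+\frac1s\Big)d(v_i\|a_i)
&\le\frac1s\ln\Big[\frac{a_i^{1+s}}{b_i^s}+\frac{(1-a_i)^{1+s}}{(1-b_i)^s}\Big]\\
&=\Delta\,\ell_s(\mu_y(p),\mu_y(q)+\delta)+O(\Delta^2).
\end{aligned} \tag{14}
$$

The error is uniform in $p$ and $q$, because $\mu_y(q)+\delta\ge\lambda_y+\delta>0$.

For Eve, $\zeta_i'=e'\Delta\mu_z(p)$ and $\zeta_i=e''\Delta\mu_z(q)$, where $e',e''=1-O(\Delta)$ uniformly. Therefore

$$
\begin{aligned}
d(\zeta_i'\|\zeta_i)\ge\ell(\zeta_i',\zeta_i)&=e'\Delta\,\ell(\mu_z(p),\mu_z(q))+O(\Delta^2)\\
&\ge\Delta\big[\ell_s(\mu_y(p),\mu_y(q)+\delta)-\delta\big]-O(\Delta^2).
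\end{aligned} \tag{15}
$$

The last step uses Lemma 5 and the fact that the bracket is bounded. Summing (12) and using (13)–(15), we obtain

$$
H_0\le H_m+(1+1/s)\,D(\nu\|W_y\,|\,P')+\delta T+O(\Delta T).
$$

By data processing, $H_m\le D(P'W_z\|PW_z)$. As $m\to\infty$, the $\sigma$-fields generated by $Y^m$ increase and together generate the point process. Hence $H_0\to D(P'\nu\|PW_\delta)$. ∎

Lemmas 4 and 6 give a bound that is valid at every gain and every feedback rate.

**Proposition 1 (Converse).** *Under (3), for every $\delta\in[0,A_y)$ with $\lambda_y+\delta>0$,*

$$
C_s^+(R)\le\delta+\frac{R\ln r}{c(Q_r)},
$$

*where $r$ and $Q_r$ are given by (11).*

*Proof of the remaining parts of Theorems 1 and 2 and Corollary 1.* For Theorem 1 take $\delta=n$, and write $\Lambda=\ln r=\ln(A_y/n)\ge2$. Since $c$ is concave and increasing with $c(1)=0$, we have $c(Q_r)\ge(1-1/\Lambda)c(Q)$. Thus

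$$
C_s^+(R)\le n+\frac{n\Lambda^2}{\Lambda-1}\le n(\Lambda+3).
$$

This is part (a), and it gives the upper bound in part (b).

For Theorem 2 take $\delta=0$. Then $r=1+A_y/\lambda_y$ is fixed and $c(Q_r)\sim\ln Q$.

In both cases the bound tends to zero along any sequence with $Q\to\infty$ and $R/\ln Q\to0$. This completes Corollary 1. ∎

## V. One-Way Key Agreement

The two constants in Theorem 2 differ. We now show that the lower one is exact for one-way key agreement, also known as reverse reconciliation. The result also covers feedback rates of order $\ln Q$ and above.

Alice sends a random waveform $X$ with an arbitrary law. From $Y$ and private randomness, Bob computes a public message $F$ with at most $e^{RT}$ values and a key $K\in\{1,\dots,M\}$. Alice estimates $K$ from $(X,F)$. Let $C_k(R)$ be the supremum of the limiting rates $T^{-1}\ln M$ for which her error probability and $T^{-1}(\ln M-H(K|Z,F))$ tend to zero. Define

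$$
\Gamma(n)=\max\{\beta I_y(\alpha):\ \alpha,\beta\in[0,1],\ \beta\mu_y(\alpha)\le n\}.
$$

This is the largest information rate of Bob's channel when he listens for a fraction $\beta$ of the time and counts at most $n$ photons per second, dark counts included.

**Theorem 3.** *Let $\lambda_y\ge0$ and $R_0>0$. As $Q\to\infty$ under (3), uniformly in $R\ge R_0$,*

$$
C_k(R)=(1+o(1))\,\Gamma\Big(\frac{R}{\ln Q}\Big).
$$

For small $n$, we have $\Gamma(n)=\eta n$ if $\lambda_y>0$, and $\Gamma(n)=n\ln(A_y/n)$ if $\lambda_y=0$. If $\alpha^*$ maximizes $I_y$, then $\Gamma(n)=C_y$ exactly when $n\ge\mu_y(\alpha^*)$. So a one-way key at the full channel capacity costs, asymptotically, $\ln Q$ nats of feedback per detected photon.

We use the following elementary properties. The function $\Gamma$ is continuous and nondecreasing, with $\Gamma(0)=0$ and $\Gamma(tn)\le t\Gamma(n)$ for $t\ge1$. Also $\Gamma(R/\ln Q)$ is at least a positive constant divided by $\ln Q$.

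### A. Direct result

Let $(\alpha,\beta)$ attain $\Gamma(R/\ln Q)$. Then $I_y(\alpha)\ge\mathrm{const}/\ln Q$, which implies $|\ln\mu_y(\alpha)|=O(\ln\ln Q)$. Lemma 2 with $\Delta=1/(A_z\ln Q)$ therefore gives, uniformly,

$$
\rho\sim\Delta\mu_y(\alpha)\ln Q,\qquad\kappa\sim\Delta I_y(\alpha).
$$

By Lemma 1,

$$
C_k(R)\ge(1-o(1))\,I_y(\alpha)\min\Big\{1,\frac{R}{\mu_y(\alpha)\ln Q}\Big\}\ge(1-o(1))\,\beta I_y(\alpha).
$$

### B. Converse

We show that only the photons whose positions are pinned down by $V=(F,K)$ contribute to the key, and that each of them costs about $\ln Q$ nats.

Use the slots and the variables $S_i$ of Lemma 6. After changing $V$ on an event of arbitrarily small probability, we may assume that it depends on $Y$ only through the slot indicators of some dyadic partition. It then has this property for every finer partition. Until the final step, $o(\cdot)$ refers to $m\to\infty$ with the protocol fixed. Constants in $O(\cdot)$ depend only on $A_y$ and $\lambda_y$.

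Since $V$–$Y^m$–$X$–$Z$ is a Markov chain,

$$
\begin{aligned}
I(V;X|Z)&\le I(V;Y^m)-I(V;Z^m)-I(V;Y^m|X)\\
&\overset{(a)}{\le}\sum_i\big[I(V;Y_i|S_i)-I(V;Y_i|X,S_i)\big]\\
&=\sum_i\big[I(X;Y_i|S_i)-I(X;Y_i|V,S_i)\big]\triangleq\Sigma .
\end{aligned} \tag{16}
$$

In (a) we telescope $I(V;Z^i,Y_{i+1}^m)$, drop the terms $-I(V;Z_i|S_i)$, and use $I(V;Y^m|X)=\sum_iI(V;Y_i|X,S_i)$. Note that $\Sigma\le\sum_iI(X;Y_i)\le C_yT$.

Let $w_i=\Pr(Y_i=1|X)$, and define

$$
q_i=\mathbb E[w_i|S_i],\quad p_i=\mathbb E[w_i|V,S_i],\quad\tilde p_i=\mathbb E[w_i|Z^{i-1},Y_{\ne i}],\quad v_i=\Pr(Y_i=1|V,S_i).
$$

We first claim that

$$
\sum_i\mathbb E\,\ell(p_i,q_i)\le\frac{C_yT}{Q}+o(1),\qquad\sum_i\mathbb E\,\ell(\tilde p_i,q_i)\le\frac{C_yT}{Q}+o(1). \tag{17}
$$

Let $\psi(t)=t\ln t$. Then $\mathbb E\ell(p_i,q_i)=\mathbb E\psi(p_i)-\mathbb E\psi(q_i)$, and likewise for $\tilde p_i$. By Jensen's inequality, these differences can only increase when the finer conditioning is enlarged to $(V,Y^m,Z^{i-1})$ and the coarser one is reduced to $Z^{i-1}$. Let $x_i'$ and $x_i''$ be the conditional means of $\bar X_i$ given these two sets of variables. Since $\psi$ is uniformly continuous on bounded sets, both differences are at most $\Delta\,\mathbb E\ell(\mu_y(x_i'),\mu_y(x_i''))+o(\Delta)$. For the same reason,

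$$
I(V,Y^m;Z_i|Z^{i-1})\ge\Delta\,\mathbb E\,\ell(\mu_z(x_i'),\mu_z(x_i''))-o(\Delta).
$$

The left sides sum to at most $I(X;Y)\le C_yT$. Now (4) gives (17).

The $i$th term of $\Sigma$ is the mean of

$$
\ln\frac{\Pr(Y_i|X)}{\Pr(Y_i|S_i)}-\ln\frac{\Pr(Y_i|X,V,S_i)}{\Pr(Y_i|V,S_i)} . \tag{18}
$$

Given $(Y_i,V,S_i)$, the mean of the second logarithm is a divergence. We may therefore drop it on any event determined by these variables. Put $u=Q/\ln^4Q$ and consider three events.

*1) $Y_i=0$.* The contribution is at most

$$
\mathbb E\Big[(1-w_i)\ln\frac{1-w_i}{1-q_i}\Big]\le\mathbb E\frac{(w_i-q_i)^2}{1-q_i}=O(\Delta^2).
$$

*2) $Y_i=1$ and $v_i\le uq_i$.* By Jensen's inequality, the mean of (18) given $(Y_i=1,V,S_i)$ is at most $\ln(p_i/q_i)$, which is at most $2\sqrt{\ell(p_i,q_i)/q_i}$. The contribution is thus at most $2\,\mathbb E\sqrt{u\,v_i\,\ell(p_i,q_i)}$. We have $\sum_i\mathbb Ev_i\le\mu_y(1)T$. By Cauchy–Schwarz and (17), the total over $i$ is $O(T/\ln^2Q)+o(1)$.

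*3) $Y_i=1$ and $v_i>uq_i$.* Let $\sigma_i$ be the probability of this event given $Y_i=1$ and $(Z^{i-1},Y_{\ne i})$. Conditioning also on $X$ does not change it, because $V$ is generated from $Y^m$. The contribution is at most

$$
\mathbb E\Big[\sigma_iw_i\ln\frac{w_i}{q_i}\Big]=\mathbb E\Big[\sigma_iw_i\ln\frac{w_i}{\tilde p_i}\Big]+\mathbb E\Big[\sigma_i\tilde p_i\ln\frac{\tilde p_i}{q_i}\Big]. \tag{19}
$$

For the second term, use $a\ln(a/b)\le\ell(a,b)+(\sqrt a+\sqrt b)\sqrt{\ell(a,b)}$. By Cauchy–Schwarz and (17), these terms sum to at most $O(T/\sqrt Q)+o(1)$.

For the first term, let $\alpha_i=\mathbb E[\bar X_i|Z^{i-1},Y_{\ne i}]$. By convexity of $\phi_y$, the term is at most $\Delta\,\mathbb E[\sigma_iI_y(\alpha_i)]+o(\Delta)$. The expected number of slots in which the third event occurs is

$$
N=\sum_i\mathbb E[\sigma_iw_i]=\Delta\sum_i\mathbb E[\sigma_i\mu_y(\alpha_i)]+o(1).
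$$

Since $I_y$ is concave and $\mu_y$ is affine, Jensen's inequality with $\beta=m^{-1}\sum_i\mathbb E\sigma_i$ shows that the first terms sum to at most $T\,\Gamma(N/T)+o(1)$.

It remains to bound $N$. When $v_i>uq_i$ we have $\ell(v_i,q_i)\ge v_i(\ln u-1)$. Hence

$$
N(\ln u-1)\le\sum_i\mathbb E\,\ell(v_i,q_i)\le\sum_iI(V;Y_i|S_i)=\Sigma+I(V;Y^m|X).
$$

Moreover $I(V;Y^m|X)\le RT+H(K|X,F)$ and $H(K|Z,F)\le\Sigma+H(K|X,F)$. Together with $\Sigma\le C_yT$ and Fano's inequality, the latter shows that $\ln M=O(T)$ and $H(K|X,F)/T\to0$ along a sequence of good protocols.

Let $m\to\infty$ and then $T\to\infty$, along subsequences on which $\Sigma/T$ converges. Every achievable key rate is then at most a number $\bar\kappa\le C_y$ that satisfies

$$
\bar\kappa\le\Gamma\Big(\frac{R+\bar\kappa}{\ln u-1}\Big)+O\Big(\frac1{\ln^2Q}\Big). \tag{20}
$$

Finally let $Q\to\infty$. If $R\le\sqrt{\ln Q}$, then (20) forces $\bar\kappa\to0$. Otherwise $\bar\kappa/R\le C_y/\sqrt{\ln Q}$. Thus $\bar\kappa/R\to0$ uniformly in $R\ge R_0$. Since $\ln u\sim\ln Q$, the stated properties of $\Gamma$ turn (20) into $\bar\kappa\le(1+o(1))\Gamma(R/\ln Q)$. ∎

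## VI. Conclusion and Discussion

On the Poisson channel, a passive eavesdropper who collects $Q$ times more light can be offset by public feedback of order $\ln Q$, and no interactive protocol manages with less. On the Gaussian channel the feedback must grow at least linearly in $Q$. Without dark current, we found the capacity to first order whenever $R/c(Q)$ is small and $Q$ is bounded away from one.

Two constants are not determined here for interactive protocols. One is the constant in Theorem 2. The other is the limit of $C_s^+(n\ln Q)$ for fixed $n$. Theorem 3 answers the corresponding questions for one-way key agreement. Its proof uses the fact that Bob selects photons without help from Alice, and we do not know whether her replies can improve that selection.

Our protocols use pulses that become shorter as $Q$ grows, so they depend on the unlimited bandwidth of the model. By (2), no amount of bandwidth gives the same benefit on the Gaussian channel. Timing jitter would limit the range of $Q$ over which the logarithmic law applies, and it would be useful to find that range.
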